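# Isolated Locally Optimal Solutions under a Łojasiewicz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro and Al-Khayyal proved that a point satisfying the first-order sufficient condition is an isolated stationary point whenever the feasible set is nearly convex. We obtain the same conclusion for programs in $\mathbb R^n$ with a $C^1$ objective and finitely many $C^2$ constraints, assuming instead that the constraint violation satisfies a Łojasiewicz gradient inequality with exponent $1/2$. The feasible set need not be nearly convex or semialgebraic, and no linear error bound is required. The exponent $1/2$ cannot be increased, even for $C^\infty$ data. The result extends to minima with growth of any integer order $s$ if the objective is $C^s$ and the constraints are $C^{2s}$. The order $2s$ cannot be lowered.

**Key Words.** Isolated stationary points, constraint qualifications, Łojasiewicz inequality, sharp minima, degenerate constraints.

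## 1. Introduction

We study the program

$$\min\ f(x),\qquad \text{s.t. } x\in S, \tag{1}$$

with feasible set

$$S=\{x\in\mathbb R^n: g(x)\in K\}. \tag{2}$$

Here $f$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable and $K$ is a polyhedral convex cone. Equality and inequality constraints correspond to $K=\{0\}\times\mathbb R_-^{m-q}$. Let $T_S(x)$ be the contingent cone to $S$ at $x$, and let $N_S(x)$ be its polar. A point $x\in S$ is stationary if $-\nabla f(x)\in N_S(x)$. Every local solution is stationary.

The first-order sufficient condition at $x_0\in S$ is

$$-\nabla f(x_0)\in\operatorname{int}N_S(x_0). \tag{3}$$

It is equivalent (Ref. 1) to the case $s=1$ of the growth condition

$$f(x)\ge f(x_0)+\alpha\|x-x_0\|^s,\qquad\text{for all }x\in S\text{ near }x_0, \tag{4}$$

where $\alpha>0$. Condition (3) does not prevent other local solutions from accumulating at $x_0$. Shapiro and Al-Khayyal (Ref. 1) excluded this when $S$ is nearly convex at $x_0$, that is, when

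$$\operatorname{dist}(y-x,T_S(x))=o(\|y-x\|),\qquad\text{as }x,y\to x_0\text{ in }S.$$

They derived near convexity from the Mangasarian–Fromovitz condition.

Two relaxations of these assumptions can be regarded as known. First, near convexity is needed only for $y=x_0$. This gives the nearly radial sets of Lewis, which include amenable and semialgebraic sets (Ref. 2); see also Ref. 3 for the related subsmooth sets. Second, the Mangasarian–Fromovitz condition can be replaced by the linear error bound, or metric subregularity,

$$\operatorname{dist}(x,S)\le\kappa\,h(x)\ \text{ near }x_0,\qquad\text{where } h(x)=\operatorname{dist}(g(x),K). \tag{5}$$

For $s=2$ and $C^2$ data, isolatedness theorems are due to Robinson (Ref. 4) and Anitescu (Ref. 5) under the Mangasarian–Fromovitz condition, and to Chieu et al. (Ref. 6) under (5). Semialgebraic problems were treated by Drusvyatskiy and Ioffe (Ref. 7) and by Pham (Ref. 8). Higher-order growth of smooth unconstrained functions is studied in Ref. 9. When constraints are present, these results rely on a linear error bound or on semialgebraicity.

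Neither is available in the following relaxed complementarity problem:

$$\min\ x_1+x_2+x_3,\qquad\text{s.t. } x_2x_3\le\psi(x_1),\quad x_1,x_2,x_3\ge0, \tag{6}$$

where $\psi$ is any nonnegative $C^2$ function with $\psi(0)=0$. The origin satisfies (3), but (5) fails along the points $(0,t,t)$. Near convexity fails as well: the point $(0,0,t)$ is feasible, whereas all tangent vectors at $(0,t,0)$ have third coordinate zero. If $\psi$ has infinitely many isolated positive zeros, the feasible set is not semialgebraic.

We show that, for $C^2$ constraints, it is enough that the slope of $h$ at infeasible points near $x_0$ be at least $c\,h^{1/2}$. This holds in (6). By comparison, (5) requires the slope to be bounded away from zero. The same assumption handles growth of integer order $s$ when $f$ is $C^s$ and $g$ is $C^{2s}$. We also give a Banach space version for $s=1$ which contains Theorem 2.1 of Ref. 1. In that version, the degenerate constraints act through a mapping into $\mathbb R^n$.

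Łojasiewicz inequalities for constraint violations have been used before in complexity analysis (e.g., Ref. 10). The closest geometric result that we know is that of Rebjock and Boumal (Ref. 11): the minimizers of a $C^2$ function with Łojasiewicz exponent $1/2$ form a manifold. This covers a single constraint $g\le0$ with $g$ nonnegative. For a system, $h$ is nonsmooth and $S$ may be very singular. Our proof extends to systems the inequality $\psi'^2\le2\psi\sup|\psi''|$ for nonnegative functions, which goes back to Glaeser (Ref. 12). We also borrow from the theory of sufficient jets (Ref. 13) the idea of applying semialgebraic arguments to a Taylor polynomial.

The weaker qualification has a price. Unlike in Ref. 1, the constraints must be twice continuously differentiable and $K$ must be polyhedral. Section 3 shows that neither restriction can be dropped and that the exponent $1/2$ is the best possible.

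## 2. Łojasiewicz Constraint Qualification and Optimality Conditions

We use the maximum norm for points of $\mathbb R^n$ and the dual norm $\|\cdot\|_1$ for gradients and normals. The norm on $\mathbb R^m$ that defines $h$ is arbitrary. We write $t_+=\max\{t,0\}$. The slope of $h$ at $x$ is

$$|\nabla h|(x)=\limsup_{z\to x}\frac{[h(x)-h(z)]_+}{\|x-z\|}.$$

**Definition 2.1.** Let $0\le\theta<1$. The constraints satisfy condition $\mathrm L(\theta)$ at $x_0\in S$ if there is $c>0$ such that

$$|\nabla h|(x)\ge c\,h(x)^\theta,\qquad\text{for all }x\notin S\text{ near }x_0. \tag{7}$$

**Remark 2.1.** The condition becomes weaker as $\theta$ increases. For the Euclidean norm, $\mathrm L(1/2)$ is the usual Łojasiewicz gradient inequality with exponent $3/4$ for the quadratic penalty $h^2$.

Condition $\mathrm L(0)$ is equivalent to (5). Indeed, assume (5) and let $z$ be a point of $S$ nearest to $x\notin S$. Convexity of $K$ gives, as $t\to0^+$,

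$$h(x+t(z-x))\le(1-t)h(x)+t\,\|g(x)+Dg(x)(z-x)-g(z)\|+o(t).$$

For $x$ near $x_0$, the last norm is at most $\|z-x\|/(2\kappa)\le h(x)/2$. Hence $|\nabla h|(x)\ge1/(2\kappa)$. The converse follows from Lemma 2.1 below.

**Remark 2.2.** For inequality constraints and the maximum norm, we have $h=\max\{0,g_1,\dots,g_m\}$. Call $g_i$ maximal at $x$ if $g_i(x)=h(x)>0$. To verify (7), it suffices to find $d$ with $\|d\|\le1$ along which every maximal constraint has derivative at most $-c\,h^\theta$.

In (6), take $d=(1,1,1)$ if the nonlinear constraint is not maximal. If it is maximal, then $x_2x_3\ge h$ and $x_2,x_3\ge-h$. Thus $x_2$ and $x_3$ are positive and $x_2+x_3\ge2\sqrt h$. Since $\psi'(0)=0$, the direction $d=(\sqrt h,-1,-1)$ verifies $\mathrm L(1/2)$.

Our main result is the following.

**Theorem 2.1.** Let $S$ be given by (2), with $K$ polyhedral, and let $s\ge1$ and $0\le\theta\le1/2$. Suppose that $f$ is $C^l$ and $g$ is $C^k$ near $x_0$, for integers

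$$l\ge s,\qquad k\ge s/(1-\theta). \tag{8}$$

If $\mathrm L(\theta)$ and the growth condition (4) hold, then $x_0$ is an isolated stationary point, and so an isolated locally optimal solution, of (1). Moreover, for every $\epsilon>0$ and all $x\in S$ sufficiently near $x_0$,

$$\|x-x_0\|\operatorname{dist}(-\nabla f(x),N_S(x))\ge(1-\epsilon)[f(x)-f(x_0)]. \tag{9}$$

In particular, these conclusions hold if $f$ is $C^1$, $g$ is $C^2$, and (3) and $\mathrm L(1/2)$ are satisfied.

The case of interest is $\theta=1/2$. We allow smaller values because the proof is the same and $s=k=1$, $\theta=0$ recovers the nonlinear programming result of Ref. 1.

The proof requires four lemmas. The first is a standard decrease principle (cf. Ref. 14). From now on, $p=1/(1-\theta)\in[1,2]$.

**Lemma 2.1.** Under $\mathrm L(\theta)$, there is $c_0>0$ such that, for all $z$ near $x_0$ and all small $\sigma\ge0$,

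$$\min_{\|w\|\le\sigma}h(z+w)^{1/p}\le[h(z)^{1/p}-c_0\sigma]_+ .$$

In particular, $\operatorname{dist}(z,S)\le h(z)^{1/p}/c_0$ near $x_0$.

**Proof.** By (7), the slope of $h^{1/p}$ is at least $c/p$ at infeasible points near $x_0$. Take $c_0<c/p$, and let $w$ minimize $h(z+w)^{1/p}+c_0\|w\|$ over $\|w\|\le\sigma$. If $\|w\|<\sigma$, the slope of $h^{1/p}$ at $z+w$ is at most $c_0$, so $h(z+w)=0$. If $\|w\|=\sigma$, compare the minimum with the value at $w=0$. □

**Lemma 2.2.** Let $\Lambda\subset\mathbb R^m$ be a polytope. There is an integer $N$ such that, for every $m\times n$ matrix $J$, one can find $\lambda_1,\dots,\lambda_N\in\Lambda$ satisfying

$$\min_{\|w\|\le\sigma}\max_{\lambda\in\Lambda}\langle\lambda,\xi+Jw\rangle=\max_{1\le j\le N}\{\langle\lambda_j,\xi\rangle-\sigma\|J^T\lambda_j\|_1\} \tag{10}$$

for all $\xi\in\mathbb R^m$ and $\sigma\ge0$.

**Proof.** By the minimax theorem, the left side is the maximum over $\Lambda$ of $\langle\lambda,\xi\rangle-\sigma\|J^T\lambda\|_1$. Prescribing weak signs for the coordinates of $J^T\lambda$ divides $\Lambda$ into at most $2^n$ polytopes, on each of which this function is linear. Each piece is cut from $\Lambda$ by $n$ inequalities, so its number of vertices is bounded independently of $J$. List all these vertices, with repetitions if necessary. □

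The next lemma uses three facts about semialgebraic sets (see Ref. 15 and Section 2.2 of Ref. 7). First, sets defined from them by quantifiers are semialgebraic. Second, semialgebraic multifunctions have semialgebraic selections. Third, a semialgebraic function of $t>0$ is, for small $t$, either zero or the sum of a convergent Puiseux series, which can be differentiated term by term.

**Lemma 2.3.** Let $F$ be a polynomial on $\mathbb R^n$ with $F(0)=0$, and let $\epsilon>0$. Let $Z$ be a semialgebraic set of vectors $\zeta=(x,\dots)$, with $x\in\mathbb R^n$ and $F(x)>0$. Then there is $M\ge1$ such that every $\zeta\in Z$ with $\|x\|<1/M$ admits a vector $\dot\zeta=(\dot x,\dots)$ with the following properties:

(a) $\|\dot x-x\|\le\epsilon\|x\|$ and $\langle\nabla F(x),\dot x\rangle\ge(1-\epsilon)F(x)$;

(b) $|\dot\zeta_i|\le M|\zeta_i|$ for every coordinate $i$;

(c) for every $\tau\in[0,1/2]$, there is $\zeta^\tau\in Z$ such that $|\zeta_i^\tau-\zeta_i+\tau\dot\zeta_i|\le M\tau^2|\zeta_i|$ for every $i$.

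**Proof.** The existence of such a $\dot\zeta$ is a semialgebraic property of $(M,\zeta)$, and it persists when $M$ increases. If the lemma is false, we can select a counterexample $\zeta$ semialgebraically for each $M\ge1$. Then $t=\|x\|$ is a positive semialgebraic function of $M$ that tends to zero. It is therefore eventually continuous and strictly decreasing. Using $t$ as the parameter, we obtain a semialgebraic curve $\zeta(t)\in Z$ with $\|x(t)\|=t$, along which the property fails with constants $M(t)\to\infty$ as $t\to0^+$.

The Puiseux expansions of the coordinates give a constant $M_1$ such that, for small $t$,

$$t|\zeta_i'(t)|\le M_1|\zeta_i(t)|,\qquad t^2\max_{t/2\le t_1\le t}|\zeta_i''(t_1)|\le M_1|\zeta_i(t)|.$$

Both $x(t)$ and $F(x(t))>0$ are $O(t)$, so their leading exponents are at least one. Hence $tx'(t)-x(t)=o(t)$, and $t(F\circ x)'(t)\ge(1-\epsilon)F(x(t))$ for small $t$. By Taylor's formula, $\dot\zeta=t\zeta'(t)$ and $\zeta^\tau=\zeta((1-\tau)t)$ satisfy (a)–(c) with the constant $M_1$. This is a contradiction once $M(t)\ge M_1$. □

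The last lemma is the core of the argument. It does not use the growth condition.

**Lemma 2.4.** Assume (8) and $\mathrm L(\theta)$, where $s\ge1$ and $\theta\le1/2$, and let $0<\epsilon<1$. Suppose that $x\in S$, that $r=\|x-x_0\|>0$ is sufficiently small, and that $f(x)-f(x_0)\ge\epsilon r^s$. Then there is a vector $u$ such that

$$\|u-(x-x_0)\|\le\epsilon r,\qquad\langle\nabla f(x),u\rangle\ge(1-\epsilon)[f(x)-f(x_0)], \tag{11}$$

$$\operatorname{dist}(x-\tau u,S)\le\epsilon\tau r^s,\qquad\text{for all sufficiently small }\tau>0. \tag{12}$$

**Proof.** We may assume that $x_0=0$ and $f(0)=0$. Let $F$ and $P$ be the Taylor polynomials at $0$ of $f$ and $g$, of orders $l$ and $k$ respectively. Put $R=g-P$.

*Step 1. Choice of constants.* Choose $L_0\ge1$ such that

$$\|P(z+w)-P(z)-DP(z)w\|\le(L_0-1)\|w\|^2,\qquad\|z\|,\|w\|\le1. \tag{13}$$

If $p>1$, choose first $\nu>0$ and then $\eta>0$ so small that $L_0\nu^p<1$ and

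$$(1-L_0\nu^p)^{1/p}>(1+\eta)^{1/p}-c_0\nu. \tag{14}$$

This is possible because $\nu^p=o(\nu)$. If $p=1$, take $\eta=1$.

Let $B^*$ be the dual unit ball of $\mathbb R^m$. Take a polytope lying between $(1+\eta)^{-1}B^*$ and $B^*$, and let $\Lambda$ be its intersection with the polar cone $K^\circ$. Since $K$ is polyhedral, $\Lambda$ is a polytope. The function $\operatorname{dist}(\cdot,K)$ is the support function of $K^\circ\cap B^*$, so

$$\max_{\lambda\in\Lambda}\langle\lambda,\xi\rangle\le\operatorname{dist}(\xi,K)\le(1+\eta)\max_{\lambda\in\Lambda}\langle\lambda,\xi\rangle. \tag{15}$$

Let $N$ be given by Lemma 2.2.

Since $k\ge ps$, there is a positive function $\delta=\delta(r)=o(r^s)$ such that, for $\|x\|=r$ and $\|z-x\|\le2r$,

$$\|R(x)\|+r\|DR(x)\|\le\delta^p,\qquad \|R(z)-R(x)-DR(x)(z-x)\|\le\delta^p\Big(\frac{\|z-x\|}{r}\Big)^p. \tag{16}$$

Indeed, the first expression is $o(r^k)$. If $k\ge2$, the second is $o(r^k)(\|z-x\|/r)^2$, and $p\le2$. If $k=1$, then $p=s=1$ and continuity of $DR$ suffices.

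*Step 2. A semialgebraic family.* Consider tuples

$$\zeta=\big(x,e,E,(\lambda_j,a_j,\gamma_j)_{j=1}^N\big),$$

where $e\in\mathbb R^m$ and $E$ is an $m\times n$ matrix. Write $y=P(x)+e$ and $J=DP(x)+E$. Let $Z$ consist of the tuples for which $F(x)>0$, $y\in K$, the vectors $\lambda_j\in\Lambda$ satisfy (10) for all $\xi$ and $\sigma$, and

$$a_j=-\langle\lambda_j,y\rangle,\qquad\gamma_j=\|J^T\lambda_j\|_1.$$

The set $Z$ is semialgebraic, and $a_j,\gamma_j\ge0$ on $Z$. Apply Lemma 2.3 with $\epsilon/2$, and put $\tau_0=1/(4M)$.

Now let $x$ be as in the statement. For small $r$, we have $F(x)=f(x)+o(r^s)>0$. By Lemma 2.2, the values $e=R(x)$ and $E=DR(x)$ can be completed to a tuple $\zeta\in Z$. Take $\dot\zeta$ and $\zeta^\tau$ from Lemma 2.3, and set $u=\dot x$. Since $\nabla f(x)-\nabla F(x)=o(r^{s-1})$, property (a) gives

$$\langle\nabla f(x),u\rangle\ge(1-\epsilon/2)f(x)-o(r^s).$$

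As $f(x)\ge\epsilon r^s$, this proves (11) for small $r$.

It remains to prove (12). A superscript $\tau$ marks quantities associated with $\zeta^\tau$. For $\tau\le\tau_0$, properties (b) and (c) give $|\zeta_i^\tau-\zeta_i|\le2M\tau|\zeta_i|\le|\zeta_i|/2$. In particular,

$$a_j/2\le a_j^\tau\le2a_j,\qquad\gamma_j/2\le\gamma_j^\tau\le2\gamma_j. \tag{17}$$

*Step 3. A piecewise linear model of the violation.* In this step, $L$ denotes constants that depend only on the choices already made, and not on $x$, $\tau$, or $w$. Put

$$v=\dot e-E\dot x,\qquad b_j=\langle\lambda_j,v\rangle.$$

By (16) and (b), we have $|b_j|\le\|v\|\le L\delta^p$. For $\tau\le\tau_0$ and $\|w\|\le r$, write

$$\begin{aligned}R(x^\tau+w)-e^\tau-\tau v-E^\tau w={}&[R(x^\tau+w)-e-E(x^\tau+w-x)]+[e-\tau\dot e-e^\tau]\\&+E[x^\tau-x+\tau\dot x]+(E-E^\tau)w.\end{aligned}$$

By (16), (b), and (c), the four terms are bounded by $L\delta^p$ times

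$$(\tau+\|w\|/r)^p,\qquad\tau^2,\qquad\tau^2,\qquad\tau\|w\|/r,$$

respectively. Since $p\le2$, their sum is at most $L(\tau\delta)^p+L(\delta/r)^p\|w\|^p$. For small $r$, we have $L(\delta/r)^p\le1$. Together with (13), this yields

$$\|g(x^\tau+w)-y^\tau-\tau v-J^\tau w\|\le L_0\|w\|^p+L(\tau\delta)^p. \tag{18}$$

For $\tau\le\tau_0$ and $0\le\sigma\le r$, define

$$H(\tau,\sigma)=\min_{\|w\|\le\sigma}h(x^\tau+w),\qquad\Psi(\tau,\sigma)=\max_j\{\tau b_j-a_j^\tau-\sigma\gamma_j^\tau\}.$$

Apply (10) to $J^\tau$ and $\xi=y^\tau+\tau v$, and note that $\tau|\langle\lambda_j^\tau-\lambda_j,v\rangle|\le L\tau^2\delta^p$. From (15) and (18), we obtain

$$\Psi-L_0\sigma^p-L(\tau\delta)^p\le H\le(1+\eta)\Psi+L_0\sigma^p+L(\tau\delta)^p. \tag{19}$$

We now fix $L$ so that (19) and $|b_j|\le L\delta^p$ hold.

*Step 4. An inequality of Glaeser type.* Put $\mu_j=\gamma_j+a_j^\theta$, with $0^0=1$. We show that

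$$b_j\le\rho\mu_j/2,\qquad j=1,\dots,N, \tag{20}$$

for some $\rho\ge\delta$ that is bounded by a fixed multiple of $\delta$.

Let $A>\max\{1,L\}$ be a large constant, independent of $x$, to be specified below. Consider the $N+1$ values $\rho=(2A^p)^i\delta$, $i=0,\dots,N$. For each $j$, at most one of them satisfies $\rho\mu_j/2<b_j\le A^p\rho\mu_j$. We can therefore choose $\rho$ among them so that every index $j$ is of one of two kinds:

$$\text{slow: } b_j\le\rho\mu_j/2,\qquad\qquad\text{fast: } b_j>A^p\rho\mu_j.$$

Since $\theta+1/p=1$, we have $\sigma a^\theta\le a+\sigma^p$ for $a,\sigma\ge0$. Thus, by (17),

$$\tau b_j-a_j^\tau-\sigma\gamma_j^\tau\le\sigma^p/2,\qquad\text{if } j\text{ is slow and }\sigma=\rho\tau. \tag{21}$$

If $p=1$, then $\mu_j\ge1$ and $b_j\le L\delta$, so there is no fast index. Suppose that $p>1$ and that fast indices exist. Let $j$ be a fast index with the largest $b_j$, and note that $b_j>0$. Define $\sigma,\tau>0$ by

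$$\sigma^{p-1}=b_j/(A^p\rho),\qquad\tau=\sigma/\rho.$$

Then $\tau^{p-1}=b_j/(A\rho)^p\le L/A^p$, so $\tau\le\tau_0$ if $A$ is large. Also,

$$\tau b_j=A^p\sigma^p,\qquad\tau\delta\le\sigma,\qquad\gamma_j\le\sigma^{p-1},\qquad a_j\le\sigma^p,$$

where the last two inequalities follow from $\mu_j<\sigma^{p-1}$.

Put $\sigma_1=(1+\nu A)\sigma$. Once $A$ is fixed, $\sigma_1=O(\delta)$, so $\sigma_1\le r$ for small $r$. The maximality of $b_j$ and (21) give

$$\Psi(\tau,\sigma)\le A^p\sigma^p.$$

On the other hand, the $j$th term of $\Psi$ and (17) give

$$\Psi(\tau,\sigma_1)\ge(A^p-4-2\nu A)\sigma^p.$$

Substituting in (19), we find

$$\frac{H(\tau,\sigma)}{(A\sigma)^p}\le1+\eta+\frac{L_0+L}{A^p},\qquad\frac{H(\tau,\sigma_1)}{(A\sigma)^p}\ge1-L_0\Big(\nu+\frac1A\Big)^p-\frac{4+2\nu A+L}{A^p}. \tag{22}$$

Now apply Lemma 2.1, with radius $\nu A\sigma$, at a point where $H(\tau,\sigma)$ is attained. It gives

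$$\frac{H(\tau,\sigma_1)^{1/p}}{A\sigma}\le\Big[\frac{H(\tau,\sigma)^{1/p}}{A\sigma}-c_0\nu\Big]_+. \tag{23}$$

The right sides in (22) do not depend on $x$. Since $p>1$, they tend to $1+\eta$ and $1-L_0\nu^p>0$ as $A\to\infty$. By (14), we can fix $A$ so large that (22) and (23) are incompatible. With this choice, there is no fast index when $r$ is small, and (20) follows.

*Step 5. Conclusion.* All indices are slow, so (19) and (21) give

$$H(\tau,\rho\tau)\le(1+\eta+L_0+L)(\rho\tau)^p,\qquad0<\tau\le\tau_0.$$

By Lemma 2.1 and the bound $\rho\le(2A^p)^N\delta$, we have $\operatorname{dist}(x^\tau,S)\le L_1\tau\delta$, with $L_1$ independent of $x$ and $\tau$. Property (c) now yields

$$\operatorname{dist}(x-\tau u,S)\le L_1\tau\delta+M\tau^2r.$$

Since $\delta=o(r^s)$, this proves (12). □

**Proof of Theorem 2.1.** Take $0<\epsilon<\min\{1,\alpha\}$. By (4), Lemma 2.4 applies to every $x\in S$ for which $r=\|x-x_0\|$ is positive and small. Choose points $z_\tau\in S$ nearest to $x-\tau u$. By (12), the quotients $(z_\tau-x)/\tau$ have a cluster point $d\in T_S(x)$ with $\|d+u\|\le\epsilon r^s$. From (11) and (4),

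$$\|d\|\le(1+2\epsilon)r,\qquad-\langle\nabla f(x),d\rangle\ge\big(1-\epsilon-\epsilon\|\nabla f(x)\|_1/\alpha\big)[f(x)-f(x_0)].$$

For every $\xi\in N_S(x)$, we have $\langle\xi,d\rangle\le0$, and therefore

$$-\langle\nabla f(x),d\rangle\le\|\nabla f(x)+\xi\|_1\|d\|.$$

Since $\nabla f$ is locally bounded and $\epsilon$ can be taken arbitrarily small, (9) follows. By (4) and (9), no feasible point $x\ne x_0$ near $x_0$ is stationary. The last assertion is the case $s=l=1$, $k=2$, $\theta=1/2$. □

**Remark 2.3.** Under the assumptions of Theorem 2.1, feasible points $x\ne x_0$ near $x_0$ satisfy

$$\operatorname{dist}(-\nabla f(x),N_S(x))\ge(\alpha/2)\|x-x_0\|^{s-1}.$$

For $s=1$, this gives finite convergence: a feasible sequence that converges to $x_0$, and along which the left side tends to zero, equals $x_0$ from some index on.

We next combine the new constraints with a nearly convex set in a Banach space $X$. Let

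$$S=\{x\in\Omega: G(x)\in S_0\},\qquad S_0=\{z\in\mathbb R^n: g(z)\in K\}, \tag{24}$$

where $\Omega\subset X$ is closed, $G:X\to\mathbb R^n$ is continuously differentiable, and $K$ is polyhedral.

**Theorem 2.2.** Let $S$ be given by (24), and let $x_0\in S$. Suppose that $\Omega$ is nearly convex at $x_0$, that $g$ is $C^2$ and satisfies $\mathrm L(1/2)$ at $z_0=G(x_0)$, and that

$$\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(G(x),S_0),\qquad\text{for }x\in\Omega\text{ near }x_0. \tag{25}$$

If $f$ is continuously differentiable and (4) holds with $s=1$, then $x_0$ is an isolated locally optimal solution of (1).

**Proof.** Apply Lemma 2.4 to $S_0$, with $s=1$, taking in turn as the objective each coordinate function and its negative. Every $z\ne z_0$ satisfies the inequality required in that lemma for one of these $2n$ objectives. Hence (11) and (12) give

$$\limsup_{\tau\to0^+}\tau^{-1}\operatorname{dist}(z+\tau(z_0-z),S_0)=o(\|z-z_0\|),\qquad z\in S_0. \tag{26}$$

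Let $x\in S$ and $r=\|x-x_0\|>0$. Near convexity provides $d\in T_\Omega(x)$ with $d=x_0-x+o(r)$. Choose $\tau_j\to0^+$ and points $x_j=x+\tau_jd+o(\tau_j)$ in $\Omega$. Since $DG(x)d=z_0-G(x)+o(r)$ and $\|G(x)-z_0\|=O(r)$, it follows from (26) that

$$\limsup_j\tau_j^{-1}\operatorname{dist}(G(x_j),S_0)=o(r).$$

By (25), there are $x_j'\in S$ with $\limsup_j\|\tau_j^{-1}(x_j'-x)-(x_0-x)\|=o(r)$. Consequently,

$$\limsup_j\frac{f(x_j')-f(x)}{\tau_j}\le\langle Df(x),x_0-x\rangle+o(r)=f(x_0)-f(x)+o(r)\le-\alpha r+o(r).$$

This is negative for small $r$, so $x$ is not a local solution. □

Condition (25) involves the set $S_0$ and not its description by $g$, so it does not force (5). For instance, it is automatic when $\Omega=X=\mathbb R^n$ and $G$ is the identity. It is also automatic when $g=0$, in which case $S=\Omega$. For nearly convex sets, (3) implies (4) with $s=1$ (Ref. 1), so this last case gives Theorem 2.1 of Ref. 1.

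## 3. Sharpness of the Assumptions

In each example below, the origin satisfies (4) and is a limit of other local solutions. We use the maximum norm and Remark 2.2. Put $\varphi(t)=e^{-1/t}$ for $t>0$. All functions of one variable that are defined for $t>0$ are extended by zero to $t\le0$.

**Example 3.1.** *The exponent $1/2$ cannot be increased, even for $C^\infty$ data.* Let $\omega:(0,\infty)\to(0,1]$ be any nondecreasing function with $\omega(t)\to0$ as $t\to0$. We construct a counterexample with $s=1$ in which

$$|\nabla h|\ge\omega(h)\sqrt h \tag{27}$$

at all infeasible points near the origin. Taking $\omega(t)=t^{\theta-1/2}$ for small $t$ covers every $\theta>1/2$.

Choose a $C^\infty$ function $\chi$ that vanishes for $t\le0$ and satisfies $\chi(t)>0$ and $\omega(\chi(t)^2)\le\varphi(t)$ for $0<t\le1$. A sum of bump functions with rapidly decreasing weights will do. Minimize $f=x_1-x_2$ subject to

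$$\begin{aligned}g_1&=x_2^2-\chi(x_1)x_3\le0,&\qquad g_3&=-x_3\le0,\\ g_2&=x_3^2+\varphi(x_1)x_2^2-\varphi(x_1)\sin^2(1/x_1)\le0,&g_4&=-x_1\le0.\end{aligned}$$

On $S$, we have $(x_2,x_3)=o(x_1)$, so (4) holds with $s=1$.

To verify (27), take $d_1=1$ if $x_1<0$ and $d_1=0$ otherwise. This takes care of $g_4$ and contributes nothing to the derivatives of the other constraints. Take $d_2=-\operatorname{sign}x_2$, and choose $d_3$ as follows.

(i) Suppose that $x_3\le0$, and take $d_3=1$. Here $|x_3|\le h$ and $x_2^2\le h$, so $g_2\le h^2+\varphi h<h$. The derivative of $g_3$ is $-1$. If $g_1$ is maximal, then $x_2^2\ge(1-\chi)h\ge h/4$, and its derivative is at most $-\sqrt h$.

(ii) Suppose that $x_3>0$ and $h\ge\chi^2$, and take $d_3=-1$. If $g_1$ is maximal, then $x_2^2\ge h$, and its derivative is $-2|x_2|+\chi\le-\sqrt h$. If $g_2$ is maximal, then $h\le x_3^2+\varphi\,(h+\sqrt h\,x_3)$. Since $\varphi\le1/2$, this forces $x_3\ge\sqrt h/2$, and the derivative of $g_2$ is at most $-\sqrt h$.

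(iii) Suppose that $x_3>0$ and $h<\chi^2$, so that $\varphi\ge\omega(h)$. If $g_1$ is maximal, take $d_3=0$. Then $x_2^2\ge h$, and both $g_1$ and $g_2$ have derivative at most $-2\varphi\sqrt h$. Otherwise only $g_2$ is maximal, and we take $d_3=-1$. Its derivative is $-2x_3-2\varphi|x_2|\le-2\varphi\sqrt h$, because $h\le x_2^2+x_3^2$.

This proves (27). Now let $t_j=1/(j\pi)$. The only feasible point with $x_1=t_j$ is $(t_j,0,0)$. At the point

$$\big(t_j+\sigma,\ 2\sigma,\ 4\sigma^2/\chi(t_j+\sigma)\big),$$

we have $g_1=0$ and $g_2=\varphi(t_j)(4-t_j^{-4})\sigma^2+o(\sigma^2)$. For small $\sigma>0$, this point is feasible and has $f=t_j-\sigma$. Hence the minimum of $f$ over the compact set $S\cap\{t_j\le x_1\le t_{j-1}\}$ is attained where $t_j<x_1<t_{j-1}$. These minimizers are local solutions converging to the origin.

**Example 3.2.** *The smoothness $C^{2s}$ cannot be lowered.* For an integer $s\ge1$, consider

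$$\min\ 2x_1^s-x_2,\qquad\text{s.t. } x_2^2\le\psi(x_1),\quad x_1\ge0,$$

where $\psi(t)=t^{2s}\sin^2(3s\log t)$. The function $\psi$ is $C^{2s-1}$, and its derivative of order $2s-1$ is Lipschitz. Condition (4) holds because $|x_2|\le x_1^s$ on $S$. When the first constraint is maximal, $|x_2|\ge\sqrt h$, so the choice of $d_1,d_2$ in Example 3.1 verifies $\mathrm L(1/2)$.

On the upper boundary of $S$, the objective equals $t^s(2-|\sin(3s\log t)|)$, where $t=x_1$. At each positive zero $t$ of $\psi$, its right derivative is $-st^{s-1}<0$. As in Example 3.1, there is a local solution between any two consecutive zeros.

**Example 3.3.** *A square-root error bound is not enough.* Let $\psi(t)=\varphi(t)\sin(1/t)$, and consider the $C^\infty$ program

$$\min\ x_1+x_2,\qquad\text{s.t. }\psi(x_1)-x_2^2\le0,\quad x_1,x_2\ge0.$$

Projecting onto the nonnegative quadrant and then, if necessary, raising $x_2$ to $\psi(x_1)^{1/2}$ shows that $\operatorname{dist}(x,S)=O(h(x)^{1/2})$ near the origin. Nevertheless, $(t,0)$ is a local solution whenever $\psi(t)=0$ and $\psi'(t)<0$. Indeed, at nearby feasible points with $x_1<t$, the coordinate $x_2$ is at least a positive multiple of $(t-x_1)^{1/2}$. Thus $\mathrm L(1/2)$ cannot be replaced by the error bound that it implies.

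**Example 3.4.** *Polyhedrality cannot be dropped.* With $\psi$ as in Example 3.3, consider

$$\min\ x_1+x_2,\qquad\text{s.t. } x_1\ge0,\quad\begin{pmatrix}x_2^2&\psi(x_1)\\ \psi(x_1)&x_2\end{pmatrix}\text{ positive semidefinite}.$$

Use the spectral norm on the matrix block. If $x_1<0$, then $h=\max\{-x_1,-x_2\}$, which has slope one. If $x_1\ge0$ and $h>0$, then $-h$ is the least eigenvalue of the matrix, so

$$(x_2^2+h)(x_2+h)=\psi(x_1)^2,\qquad x_2+h\ge0.$$

Near the origin, implicit differentiation gives

$$-\frac{\partial h}{\partial x_2}=\frac{3x_2^2+(1+2x_2)h}{x_2^2+x_2+2h}\ge\frac{(x_2^2+h)/2}{3(x_2^2+h)^{1/2}}\ge\frac{\sqrt h}{6}.$$

Hence $\mathrm L(1/2)$ holds. The feasible set is $\{x_1\ge0,\ x_2\ge|\psi(x_1)|^{2/3}\}$, and each of its cusps $(1/(j\pi),0)$ is a local solution.
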